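\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lap}{\triangle_\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\su}{\mathsf u}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\tm}{\mathrm{th}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Overshoot in the Stabilization of the\\ Linearized Rayleigh--B\'enard Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

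\begin{abstract}
A fluid layer heated from below has of the order of $\Ra^{1/4}$ unstable modes at a single wavenumber, and a few inputs at one plate must hold them all. Krstic and Lavretsky showed that feedback to the temperature and the two velocity components of the upper plate gives the linearized, horizontally periodic layer any decay rate $\omega$. The overshoot, the constant in front of the exponential, was not estimated. We give an explicit static feedback of finite rank, to the same inputs, whose overshoot in the energy norm is at most $\exp(c(1+\sqrt\omega+\Ra^{1/4}))$, with $c$ depending only on the Prandtl number. At a fixed period, no controller at that plate has an exponent of smaller order. At fixed Prandtl number, period and rate, the least overshoot over all inputs is $\exp((\gamma+o(1))\Ra^{1/4})$ as $\Ra\to\infty$, and the feedback attains this exponent. The constant $\gamma$ is the maximum of a Green potential on the dispersion curve of the layer. With the plate temperature alone, and $\omega\le\Pra\,\pi^2$, it is replaced by a strictly larger constant, the maximum of an explicit integral.
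\end{abstract}

\section{Introduction}

\subsection{Problem}

A layer of fluid heated strongly enough from below turns over. Krstic and Lavretsky \cite[Theorem~1]{KL} proved that feedback at the upper plate prevents this in the linearized equations. For every Rayleigh number $\Ra$, Prandtl number $\Pra$, period $L$ and rate $\omega$, their three wall inputs make the deviation $X$ from the conductive state obey
\begin{equation}\label{eq:intro}
\|X(t)\|\le C\,e^{-\omega t}\|X(0)\| .
\end{equation}
The designer picks $\omega$. The overshoot $C$ is expressed through the norms of a Fredholm transformation, its inverse and a gain, and these norms are not estimated.

The overshoot decides whether \eqref{eq:intro} can be used, since a disturbance amplified $C$ times must still be small enough for the linearization. There is reason to expect $C$ to be large. The number of unstable modes per wavenumber grows with $\Ra$, and the number of inputs does not. We ask how small $C$ can be, and which feedback makes it that small.

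\subsection{Literature}

The uncontrolled layer and its dispersion relation are treated in \cite{Chandra}. Feedback by wall heating begins with Tang and Bau \cite{TB}, and Or, Cortelezzi and Speyer \cite{OCS} carried it numerically to about fifteen times the critical Rayleigh number. Boundary stabilization of the Boussinesq system is proved in \cite{RRR}, and approximate controllability of its linearization in a channel by wall heating is studied in \cite{LB}. The closest result to ours is \cite{KL}, from which we take the model and its modal form.

The dependence of the overshoot on the rate has been studied for other plants. Bounds of the form $e^{c\sqrt\omega}$ are due to Coron and Nguyen \cite{CN} for the heat equation, and to Xiang \cite{Xiang} for the planar Navier--Stokes equations with interior control. Quantitative Fredholm and modal designs are in \cite{GHMXZ,XXZ}. For the Boussinesq system near zero temperature, Hern\'andez-Santamar\'ia \cite{HS} obtains interior null controls of cost $e^{c/T}$. In these works the plant is fixed. The loss of stabilizability as a flow becomes more unstable was examined by Lauga and Bewley \cite{LaB} on a Ginzburg--Landau model. We know of no earlier estimate of the overshoot in terms of $\Ra$.

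Several of our tools are classical. Feedback by the inverse of a Gramian goes back to Lukes \cite{Lukes}; see \cite{Kom,Urq} for boundary control. That the Gramians of the unstable part limit every controller is familiar from robust control \cite{Glover}. Holomorphic multipliers come from the moment method \cite{FR}, and solving a parabolic equation sideways from a wall is the idea of the flatness method \cite{MRR}. The comparison of clamped with free plates is Weinstein's \cite{WS}. Using a Riemann surface for interpolation by several functions at once is modeled on Hermite--Pad\'e approximation \cite{Nuttall}.

\subsection{Contributions}

\begin{itemize}
\item\emph{Any decay rate, with an overshoot of optimal order.} With the inputs of \cite{KL}, a feedback of finite rank gives the linearized layer \eqref{eq:intro} with $\log C\le c(1+\sqrt\omega+\Ra^{1/4})$, where $c$ depends only on $\Pra$. At fixed $\Pra$ and $L$, no inputs at the upper plate do better than this order.
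\item\emph{The exact exponent in the Rayleigh number.} At fixed $\Pra$, $L$ and $\omega$ we find the limit of $\Ra^{-1/4}\log C$ for the best possible inputs, and the feedback attains it. We do the same for the plate temperature alone, when $\omega\le\Pra\pi^2$, and prove that the velocity inputs strictly lower the limit.
\end{itemize}

The exact exponent requires solving two problems that a single heat equation does not have.

\begin{itemize}
\item\emph{With three inputs the Gramian is not a Cauchy matrix.} We regard the three inputs as one function on the three-sheeted dispersion curve. The Green function of that curve replaces the Green function of the half-plane.
\item\emph{The no-slip plate mixes the sheets.} It converts a convective wave into two boundary layers. We prove, at every Prandtl number, that these layers decay across the fluid too fast to affect the exponent.
\end{itemize}

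\section{Linearized layer and its least overshoot}\label{sec:model}

The fluid fills $0<y<1$, and all fields have period $L$ in $x$. The velocity $(u,v)$ and the deviation $\theta$ from the temperature $1-y$ satisfy, to first order,
\begin{equation}\label{eq:lin}
\begin{gathered}
u_t=-p_x+\Pra\Delta u,\qquad u_x+v_y=0,\\
v_t=-p_y+\Pra\Delta v+\Pra\Ra\,\theta,\qquad \theta_t=\Delta\theta+v,
\end{gathered}
\end{equation}
with $(u,v,\theta)=0$ at $y=0$ and $(u,v,\theta)=(U_c,V_c,T_c)$ at $y=1$. The state $X=(u,v,\theta)$ is measured by its energy,
\[
\|X\|^2\coloneqq\|u\|_{L^2}^2+\|v\|_{L^2}^2+\Pra\Ra\,\|\theta\|_{L^2}^2 .
\]
Dropping the weight, as in \cite[Theorem~1]{KL}, changes an overshoot by a factor of at most $\max(\Pra\Ra,(\Pra\Ra)^{-1})^{1/2}$.

Let $\hat\cH$ be the space of real $L^2$ states with $u_x+v_y=0$ and $v=0$ at $y=0$. Let $\cH_0$ be the subspace on which also $v=0$ at $y=1$, and $P_0$ the orthogonal projection onto it.

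\begin{definition}[Motions and least overshoot]\label{def:motion}
A motion from $X_0\in\cH_0$ is an $X\in L^\infty_{\rm loc}([0,\infty);\hat\cH)$ that satisfies \eqref{eq:lin}, the conditions at $y=0$ and the initial condition weakly. The test fields are smooth, have divergence-free velocity, vanish at $y=0$, near $y=1$ and for large $t$, and carry all the derivatives. For $\omega\ge0$, $C_*(\omega)$ is the infimum of the $M$ for which every $X_0\in\cH_0$ has a motion with $\|X(t)\|\le Me^{-\omega t}\|X_0\|$. The same infimum over the motions that also satisfy $u=v=0$ at $y=1$ weakly is $C_*^\tm(\omega)$.
\end{definition}

Nothing is imposed on a motion at the upper plate, so $C_*$ limits every way of generating the inputs. Weak continuity at $t=0$ gives $C_*\ge1$.

At a wavenumber $\alpha\in(2\pi/L)\mathbb Z$, $\alpha>0$, write the Fourier coefficients as $\hat u=i\phi'$, $\hat v=\alpha\phi$, $\hat\theta=\vartheta/\sqrt{\Pra\Ra}$. With $\Lap\coloneqq\partial_{yy}-\alpha^2$ and $g\coloneqq\alpha\sqrt{\Pra\Ra}$, the plant is
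\begin{equation}\label{eq:plant}
\Lap\phi_t=\Pra\Lap^2\phi-g\vartheta,\qquad \vartheta_t=\Lap\vartheta+g\phi,
\end{equation}
with $\phi=\phi'=\vartheta=0$ at $y=0$ and the input
\[
\su\coloneqq(\phi,\phi',\vartheta)(1)=\big(V_c/\alpha,\,-iU_c,\,\sqrt{\Pra\Ra}\,T_c\big).
\]
The energy of $X=(\phi,\vartheta)$ is $\|\phi'\|^2+\alpha^2\|\phi\|^2+\|\vartheta\|^2$. We use \cite[Proposition~1]{KL}, which in these variables says the following. The generator $\cA$ of \eqref{eq:plant} with $\su=0$ is self-adjoint on $\cX\coloneqq H^1_0\times L^2$, with compact resolvent. It has real orthonormal eigenvectors $X_j=(\phi_j,\vartheta_j)$, each even or odd about $y=\frac12$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The coordinates $x_j\coloneqq\ip X{X_j}$ satisfy
\begin{gather}
\dot x_j=\lambda_jx_j+b_j\cdot\su,\label{eq:modal}\\
b_j\coloneqq\big(\Pra\,\phi_j''',\,-\Pra\,\phi_j'',\,-\vartheta_j'\big)(1),\label{eq:b}\\
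\|X\|^2=\textstyle\sum_j|x_j|^2+\alpha\coth\alpha\,|\phi(1)|^2,\label{eq:norm}
\end{gather}
and the sum in \eqref{eq:norm} is $\|P_0X\|^2$.

At $\alpha=0$ the state $X=(\hat u,\vartheta)$ obeys two heat equations. There \eqref{eq:modal} holds with $\su=X(1)$ and $b_j=-(\Pra\,\hat u_j',\vartheta_j')(1)$, and the last term of \eqref{eq:norm} is absent.

\section{Controller and main result}\label{sec:main}

\subsection{Controller and overshoot theorem}

The feedback is given in Table~\ref{tab:gains}. It integrates the state against finitely many smooth gain functions. Its state space $\cH$ consists, as in \cite{KL}, of the $X\in\hat\cH$ whose normal velocity at $y=1$ is the one the feedback assigns. It reflects the leading eigenvalues across a vertical line, which is also the pole pattern of the simulations in \cite{KL}.

\begin{table}[t]
\caption{Gains for the decay rate $\omega$.}\label{tab:gains}
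\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}r@{\hspace{0.7em}}p{\dimexpr\columnwidth-2em\relax}@{}}
\toprule
0 & \emph{Band.} A wavenumber $\alpha\ge0$ is actuated if $\lambda_1>-\omega-1$. Apply steps 1--4 there, the conjugate inputs at $-\alpha$, and no input elsewhere.\\
1 & \emph{Low block.} $\lambda_1,\dots,\lambda_d$ are the eigenvalues above $-\omega-1$; $x\coloneqq(x_1,\dots,x_d)^\top$ and $\mu_j\coloneqq\lambda_j+\omega+2>1$.\\
2 & \emph{Wall rows.} $B$ is the matrix with the rows $b_1,\dots,b_d$.\\
3 & \emph{Gramian.} $W_{ij}\coloneqq b_i\cdot b_j/(\mu_i+\mu_j)$, $i,j\le d$.\\
4 & \emph{Feedback.} $\su\coloneqq-B^\top W^{-1}x$.\\
\bottomrule
\end{tabular}
\end{table}

The exponent comes from the dispersion relation. Put
\begin{equation}\label{eq:scales}
\begin{gathered}
a\coloneqq(\Ra\,\alpha^2)^{1/3},\qquad\beta\coloneqq\alpha^2/a,\\
h\coloneqq\sqrt a=(\beta\Ra)^{1/4}.
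\end{gathered}
\end{equation}
A wave $e^{st+iky}$ solves \eqref{eq:plant} when $\sigma=s/a$ and $z=(\alpha^2+k^2)/a$ lie on the smooth curve
\[
\cR\coloneqq\{(\sigma,z)\in\mathbb C^2:\ z(z+\sigma)(z+\sigma/\Pra)=1\}.
\]
For $z>0$ the larger root $\sigma$ is
\begin{equation}\label{eq:S}
S(z)\coloneqq-\tfrac{1+\Pra}2\,z+\sqrt{\tfrac{(1-\Pra)^2}4\,z^2+\tfrac{\Pra}z},
\end{equation}
which is positive exactly for $z<1$. Let $Q(z)\coloneqq(S(z),z)$. Let $\cR_\xi$ be the part of $\cR$ where $\re\sigma>\xi$, and $G_\xi$ its Green function, with the singularity $-\log|\cdot|$ in a local coordinate. Define
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\max_{\substack{0<\beta<1\\ Q\in\cR_0}}\frac{\beta^{1/4}}\pi\int_0^{\sqrt{1-\beta}}\!\!G_0\big(Q,Q(\beta+\tau^2)\big)\,\dd\tau .
\end{equation}
This positive number depends only on $\Pra$.

\begin{theorem}[Three wall inputs give any decay rate with the optimal overshoot exponent]\label{thm:main}
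Fix $\Pra>0$. There is $c>0$ such that the following holds for all $\Ra>0$, $L>0$ and $\omega\ge0$, with
\[
\ell\coloneqq2+\sqrt\omega+\Ra^{1/4}.
\]
The feedback of Table~\ref{tab:gains} is well defined, real and of finite rank. The linearized closed loop generates an analytic semigroup on $\cH$, and
\begin{equation}\label{eq:decay}
\|X(t)\|\le Ce^{-\omega t}\|P_0X(0)\|\le Ce^{-\omega t}\|X(0)\| .
\end{equation}
The smallest such $C$ and the least overshoot satisfy
\begin{itemize}
\item[(i)] $C\le e^{c\ell}$;
\item[(ii)] $C_*(\omega)\le C\le\ell^c\,C_*(\omega+3)$;
\item[(iii)] $C_*(\omega)\ge c_L\,e^{\ell/c}$, with $c_L>0$ depending only on $\Pra$ and $L$;
\item[(iv)] at fixed $L$ and $\omega$,
\[
\lim_{\Ra\to\infty}\frac{\log C}{\Ra^{1/4}}=\lim_{\Ra\to\infty}\frac{\log C_*(\omega)}{\Ra^{1/4}}=\gamma .
\]
\end{itemize}
\end{theorem}

The theorem includes $\omega=0$. The exponent $\gamma$ is therefore already the price of keeping the state bounded, and no fixed decay rate raises it.

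\subsection{What the two velocity inputs gain}

The thermal feedback is Table~\ref{tab:gains} with only the last entry of each $b_j$ retained; at $\alpha=0$ it is applied to the temperature equation only. Its exponent is \eqref{eq:gamma} with the half-plane in place of $\cR_0$,
\[
\gamma_\tm\coloneqq\max_{\substack{0<\beta<1\\ \sigma>0}}\frac{\beta^{1/4}}\pi\int_0^{\sqrt{1-\beta}}\!\!\log\left|\frac{\sigma+S(\beta+\tau^2)}{\sigma-S(\beta+\tau^2)}\right|\dd\tau .
\]

\begin{theorem}[The plate temperature alone has a strictly larger exponent]\label{thm:thermal}
Fix $\Pra>0$, $L>0$ and $0\le\omega\le\Pra\pi^2$. For all large $\Ra$ the thermal feedback is well defined and gives \eqref{eq:decay}, with a smallest constant $C^\tm$, and
\[
\lim_{\Ra\to\infty}\frac{\log C^\tm}{\Ra^{1/4}}=\lim_{\Ra\to\infty}\frac{\log C_*^\tm(\omega)}{\Ra^{1/4}}=\gamma_\tm>\gamma .
\]
\end{theorem}

The bound on $\omega$ is necessary, because $T_c$ does not act on the mean of $u$. Both theorems are proved in Section~\ref{sec:phys}.

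\section{Overshoot at one wavenumber}\label{sec:proof}

\subsection{How to read this section}

The section estimates one number,
\[
J_\alpha\coloneqq\|W^{-1}\|^{1/2},
\]
at an actuated wavenumber. Section~\ref{sec:gram} shows that $J_\alpha$ measures the overshoot up to powers of $\ell$, and bounds it for all parameters. The rest leads to Theorem~\ref{thm:one}, the exact exponent. Section~\ref{sec:pot} introduces the potentials, Section~\ref{sec:spec} locates the eigenvalues, and Section~\ref{sec:sharp} proves the upper and lower bounds. Supporting results are proved in the Appendix.

\paragraph*{A single-input analogy} Suppose that \eqref{eq:modal} has one input and starts from one unstable mode. The state stays bounded only if the Laplace transform of the input has a prescribed value at that eigenvalue and vanishes at all the other unstable ones. The transform is then at least as large as the reciprocal of a Blaschke product, whose logarithm is a Green potential of the spectrum. With three inputs the function that must vanish lives on $\cR$, and it vanishes on one sheet out of three.

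Throughout, $c$ denotes positive constants that depend only on $\Pra$, and $\nu\coloneqq\min(1,\Pra)$. We write $A\preceq B$ for $A\le\ell^cB$.

\subsection{The Gramian measures the overshoot}\label{sec:gram}

For $\alpha>0$ put $a_1\coloneqq\max(a,1)$, $a_2\coloneqq\sqrt{a^3/a_1}$, and attach to a state the vector
\[
Z\coloneqq\big(a_1\phi,\ \zeta,\ \sqrt{a_1/\Pra}\,\vartheta\big)^\top,\qquad\zeta\coloneqq\Lap\phi .
\]
With $s$ in place of $\partial_t$, the plant reads
\begin{equation}\label{eq:side}
\begin{gathered}
Z''=(\alpha^2+N(s))Z,\\
N(s)\coloneqq\begin{pmatrix}0&a_1&0\\0&s/\Pra&a_2\\-a_2&0&s\end{pmatrix}.
\end{gathered}
\end{equation}
At $\alpha=0$ take $Z\coloneqq X$, $N\coloneqq\operatorname{diag}(s/\Pra,s)$ and $a_1\coloneqq1$. In both cases $\|N(s)\|\le a_1+|s|/\nu$.

\begin{lemma}[The data of the design have polynomial size]\label{lem:poly}
Let $\alpha$ be actuated.
\begin{itemize}
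\item[(i)] $\alpha,d\le c\ell$, $\ a,\lambda_1\le c\ell^2$, and $\sum_j|b_j|^2/(1+\lambda_j^2)\preceq1$.
\item[(ii)] Let a motion from a unit vector $X_0$ of the low block satisfy $\|X(t)\|\le Me^{-\omega't}$. For $\re s>-\omega'$ its Laplace transform is smooth in $y$ and satisfies the conditions at $y=0$. The attached vector $\tilde Z(s)$ is holomorphic with values in $C^1[0,1]$, and
\[
\|\tilde Z(s)\|_{C^1}\preceq M(2+|s|)^c,\qquad\re s\ge1-\omega' .
\]
Its wall data $\tilde\su(s)$ satisfy, whenever $\lambda_j>-\omega'$,
\begin{equation}\label{eq:interp}
b_j\cdot\tilde\su(\lambda_j)=-\ip{X_0}{X_j}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{lemma}[The Gramian bounds every holomorphic multiplier]\label{lem:mult}
Let a matrix function $m$ be holomorphic on $\re s>-\omega-2$, with $\|m(s)\|\le M/|s+\omega+3|$. Then for all $\eta\in\mathbb C^d$
\[
\Big|\sum_{j\le d}\eta_j\,m(\lambda_j)b_j\Big|\le M(\eta^*W\eta)^{1/2}.
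\]
\end{lemma}

\begin{proof}
It suffices to treat a row vector. By the Paley--Wiener theorem, $m(s)=\int_0^\infty e^{-(s+\omega+2)t}\check m(t)\,\dd t$ with $\|\check m\|_{L^2}\le M$. The sum is the integral of $\check m$ against $\sum_j\eta_je^{-\mu_jt}b_j$, whose squared $L^2$ norm is $\eta^*W\eta$.
\end{proof}

\begin{proposition}[The Gramian is invertible for all parameters]\label{prop:crude}
$W>0$ and $J_\alpha\le e^{c\ell}$.
\end{proposition}

\begin{proof}
The boundary conditions and \eqref{eq:b} give $Z_j(1)=I_0b_j$ and $Z_j'(1)=I_1b_j$, with matrices $I_0,I_1$ independent of $j$ and of norm $\preceq1$. Solving \eqref{eq:side} downward gives $Z_j(y)=E(y,\lambda_j)b_j$, where, with $K^2\coloneqq\alpha^2+N(s)$,
\begin{equation}\label{eq:E}
E(y,s)\coloneqq\cosh((1-y)K)\,I_0-\frac{\sinh((1-y)K)}K\,I_1 .
\end{equation}
This is a power series in $K^2$. It is entire in $s$, and
\[
\|E(y,s)\|\le\exp\big(c\ell+\sqrt{|s+\omega+2|/\nu}\big).
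\]
Put $m_0(s)\coloneqq\exp(-\sqrt{2(s+\omega+2)/\nu})/(s+\omega+3)$. Since $\re\sqrt{2w}\ge\sqrt{|w|}$ for $\re w\ge0$, Lemma~\ref{lem:mult} applies to $m_0E$ and gives
\[
\sup_y\Big|\sum_j\eta_jm_0(\lambda_j)Z_j(y)\Big|\le e^{c\ell}(\eta^*W\eta)^{1/2}.
\]
A smooth state in $\cX$ has the energy $\int(-\zeta\bar\phi+|\vartheta|^2)\le c\sup|Z|^2$. The $X_j$ are orthonormal and $m_0(\lambda_j)\ge e^{-c\ell}$, so $|\eta|\le e^{c\ell}(\eta^*W\eta)^{1/2}$.
\end{proof}

\begin{proposition}[The feedback pays $J_\alpha$, and so does every faster motion]\label{prop:loop}
(i) The closed loop at $\alpha$ generates an analytic semigroup, and $\|X(t)\|\preceq(1+J_\alpha)e^{-\omega t}\|P_0X(0)\|$. (ii) $J_\alpha\preceq C_*(\omega+3)$.
\end{proposition}

\begin{proof}
(i) With $\mathsf M\coloneqq\operatorname{diag}(\mu_j)$ we have $\mathsf MW+W\mathsf M=BB^\top$. Hence $\dot x=-(\omega+2)x-W\mathsf MW^{-1}x$, and $\mathcal V\coloneqq x^*W^{-1}x$ satisfies
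\[
\dot{\mathcal V}=-2(\omega+2)\mathcal V-|\su|^2 .
\]
Moreover $|x|^2\le\|W\|\mathcal V$ and $|\su|^2\le\operatorname{tr}(W^{-1}BB^\top)\mathcal V=2\operatorname{tr}(\mathsf M)\mathcal V$. By Lemma~\ref{lem:poly}(i),
\[
|x(t)|+|\su(t)|\preceq J_\alpha e^{-(\omega+2)t}|x(0)| .
\]
For $j>d$ we have $\lambda_j+\omega\le-1$, and \eqref{eq:modal} gives
\[
e^{\omega t}|x_j(t)|\le|x_j(0)|+\frac{|b_j|}{|\lambda_j+\omega|}\sup_{t'\ge0}e^{\omega t'}|\su(t')| .
\]
The fractions have $\ell^2$ norm $\preceq1$ by Lemma~\ref{lem:poly}(i), and \eqref{eq:norm} gives the bound. In the coordinates $x$ and $x_j+b_j\cdot\su/\lambda_j$, $j>d$, the generator is a bounded perturbation of $\cA$, because $\dot\su$ is linear in $x$. This gives analyticity.

(ii) Take a real unit vector $\eta$ with $\eta^\top W\eta=J_\alpha^{-2}$, and a motion from $\sum\eta_jX_j$ with $\omega'=\omega+3$ and $M=2C_*(\omega+3)$. Apply Lemma~\ref{lem:mult} to $\tilde\su(s)^\top(s+\omega+3)^{-c-1}$. By \eqref{eq:interp}, $\sum_j\eta_j^2(\mu_j+1)^{-c-1}\preceq M/J_\alpha$, and the left side is $\succeq1$.
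\end{proof}

\subsection{Potentials on the dispersion curve}\label{sec:pot}

Write $S_\tau\coloneqq S(\beta+\tau^2)$. The scaled spectrum is the arc $\Sigma\coloneqq\{Q(\beta+\tau^2):\tau\ge0,\ S_\tau>\xi\}$. Its potentials on the curve and on the half-plane are
\begin{align*}
\cG_{\xi,\beta}(Q)&\coloneqq\frac1\pi\int_{\tau\ge0,\,S_\tau>\xi}G_\xi\big(Q,Q(\beta+\tau^2)\big)\,\dd\tau,\\
\cG^\tm_{\xi,\beta}(\sigma)&\coloneqq\frac1\pi\int_{\tau\ge0,\,S_\tau>\xi}\log\left|\frac{\sigma+S_\tau-2\xi}{\sigma-S_\tau}\right|\dd\tau,
\end{align*}
both extended by zero to $\re\sigma\le\xi$. The wave at $(\sigma,z)$ changes by the factor $e^{hr_\beta}$ across the layer, where
\[
r_\beta\coloneqq\re\sqrt{\beta-z}\ge0 .
\]
We put $H_{\xi,\beta}\coloneqq\cG_{\xi,\beta}+r_\beta$.

\begin{proposition}[The boundary layers decay faster than the potential grows]\label{prop:pot}
There is $\xi_0\in(0,\sqrt\Pra)$ such that, for $|\xi|\le\xi_0$ and $0<\beta\le2$:
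\begin{itemize}
\item[(i)] $\cR_\xi$ is homeomorphic to a disc or an annulus. The branch points of $\sigma$ are simple, and none has $|\re\sigma|\le\xi_0$. Over a real $\sigma\ge-\xi_0$ lie $z_1=S^{-1}(\sigma)>0$ and two roots $z_2,z_3$, real or conjugate, with real parts at most $-1/c$.
\item[(ii)] $H_{\xi,\beta}$ is harmonic on $\cR_\xi$. Both potentials are continuous, vanish at infinity, and depend continuously on $(\xi,\beta)$ in the supremum norm. If $\Sigma\ne\emptyset$, they attain their maxima on $\Sigma$ and on its projection, and
\[
0<\cG_{\xi,\beta}(\sigma,z)<\cG^\tm_{\xi,\beta}(\sigma)\le c\log(3/\beta)\quad\text{on }\cR_\xi .
\]
\item[(iii)] For $\beta\le1$, $0\le\sigma\le S(\beta)$ and $i=2,3$,
\[
H_{0,\beta}(\sigma,z_1)<r_\beta(\sigma,z_i).
\]
\end{itemize}
\end{proposition}

By (ii) the maxima defining $\gamma$ and $\gamma_\tm$ are attained, and $0<\gamma<\gamma_\tm$.

\subsection{The low spectrum at large Rayleigh number}\label{sec:spec}

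In the rest of this section $\Pra$, $L$ and $\omega$ are fixed, $\alpha>0$ is actuated, and $\Ra$ is large. Then $a\ge(4\pi^2\Ra/L^2)^{1/3}$ is large, and $a_1=a_2=a$. Let $e_n\coloneqq\sqrt2\sin n\pi y$, $w_n\coloneqq n^2\pi^2+\alpha^2$ and $\mathbf e\coloneqq(0,1,0)^\top$. We say that $n$ matches $j$ if $e_n$ and $X_j$ have the same parity. For such $n$, integrating \eqref{eq:side} against $e_n$ gives
\begin{equation}\label{eq:sine}
\big(w_n+N(\lambda_j)\big)\int_0^1Z_je_n\,\dd y=-2e_n'(1)\,\zeta_j(1)\,\mathbf e .
\end{equation}
For the other $n$ the integral vanishes.

\begin{proposition}[The low eigenvalues interlace, are separated, and are seen at the wall]\label{prop:spec}
For $j\le d$ define $w_j^*$ by $\lambda_j=aS(w_j^*/a)$.
\begin{itemize}
\item[(i)] In each parity class, with matching integers $n_1<n_2<\cdots$, the $m$-th value $w_j^*$ lies strictly between $w_{n_m}$ and $w_{n_{m+1}}$. The $m$-th eigenvalue of the class belongs to the low block if $aS(w_{n_{m+1}}/a)>-\omega-1$.
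\item[(ii)] For $i,j\le d$, $i\ne j$, and $n$ matching $j$,
\[
|w_n-w_j^*|,\quad|\zeta_j(1)|,\quad|\vartheta_j'(1)|,\quad|\lambda_i-\lambda_j|\ \succeq\ 1 .
\]
\item[(iii)] For $s_0\in\{1,-\omega-2\}$ and $\lambda_j>s_0+1$,
\begin{multline*}
\sum_{i\ne j,\ \lambda_i>s_0+1}\log\frac{\lambda_i+\lambda_j-2s_0}{|\lambda_i-\lambda_j|}\\
=h\,\cG^\tm_{s_0/a,\beta}(\lambda_j/a)+O(\log\ell).
\end{multline*}
\end{itemize}
\end{proposition}

The Gramian $W^\tm$ of the thermal feedback is a scaled Cauchy matrix. By (ii) it is invertible, and the diagonal entries of its inverse are
\[
\frac{2\mu_j}{\vartheta_j'(1)^2}\prod_{i\ne j}\Big(\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\Big)^2 .
\]
The norm of a positive matrix is at most its trace, and $W\ge W^\tm$. With $J^\tm_\alpha\coloneqq\|(W^\tm)^{-1}\|^{1/2}$, (iii) therefore gives
\begin{equation}\label{eq:Jth}
J_\alpha\le J_\alpha^\tm\preceq\exp\big(h\max\cG^\tm_{-(\omega+2)/a,\,\beta}\big).
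\end{equation}

\subsection{The exact exponent}\label{sec:sharp}

\begin{theorem}[The potential on the curve is the exponent at each wavenumber]\label{thm:one}
Fix $\Pra$, $L$ and $\omega$. Let $\Ra\to\infty$ along a sequence, with actuated wavenumbers such that $\beta\to\beta_0\in(0,1]$, and put $\Gamma\coloneqq\max\cG_{0,\beta_0}$.
\begin{itemize}
\item[(i)] $\log J_\alpha\le(\Gamma+o(1))h$.
\item[(ii)] If $\beta_0<1$, there is a two-dimensional subspace of $\cX$ such that every motion from a unit vector in it has $\operatorname{ess\,sup}_t\|X(t)\|\ge e^{(\Gamma-o(1))h}$, uniformly in the vector and the motion.
\end{itemize}
\end{theorem}

Both parts use the following consequence of Proposition~\ref{prop:pot}. Let $\cO$ be the $\varrho$-neighborhood of $[0,S(\beta_0)]$ in $\mathbb C$, with $\varrho$ small. Near $\overline\cO$ the root $z_1(\sigma)$ is simple and holomorphic, and $\re z_2,\re z_3<0$. There is $\epsilon_0>0$ such that on $\overline\cO$, for all $(\xi,\beta')$ near $(0,\beta_0)$,
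\begin{equation}\label{eq:order}
H_{\xi,\beta'}(\sigma,z_1)+\epsilon_0\le r_{\beta'}(\sigma,z_i),\qquad i=2,3 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}(i)]
\emph{A multiplier on the curve.} Fix a small $\xi<0$ and let $H\coloneqq H_{\xi,\beta_0}$. By Proposition~\ref{prop:pot}(i), the periods of its harmonic conjugate are the multiples of one number. So there are $h'\in[h,h+O(1)]$ and a holomorphic function $\Phi$ on $\cR_\xi$ with $|\Phi|=e^{-h'H}$.

The eigenvalues of $N(a\sigma)$ are $-az_i$, and its spectral projections $\Pi_i$ depend on $\sigma$ only. Put
\[
\Phi[\sigma]\coloneqq\sum_{i=1}^3\Phi(\sigma,z_i)\,\Pi_i(\sigma).
\]
This matrix is single-valued. Near a branch point $\sigma_b$ it is $O(|\sigma-\sigma_b|^{-1/2})$, so it is holomorphic there too.

On the range of $\Pi_i$, the two hyperbolic functions in \eqref{eq:E} are scalars of modulus at most $e^{hr_\beta(\sigma,z_i)}$. We have $|r_\beta-r_{\beta_0}|\le|\beta-\beta_0|^{1/2}$ and $|\Phi|\le e^{-hr_{\beta_0}}$. The $\Pi_i$ are algebraic, so they grow at most polynomially outside small discs around the branch points. Hence
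\[
\|\Phi[s/a]E(y,s)\|\le e^{o(h)}|s+\omega+3|^{c}
\]
for $\re s>-\omega-2$ outside these discs, and inside them by the maximum principle. With $\eta_j'\coloneqq\eta_j(\mu_j+1)^{-c-1}$ and $\sigma_j\coloneqq\lambda_j/a$, Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:filtered}
\sup_y\Big|\sum_j\eta_j'\,\Phi[\sigma_j]Z_j(y)\Big|\le e^{o(h)}(\eta^*W\eta)^{1/2}.
\end{equation}

\emph{Discarding the boundary layers.} For $\sigma\in\cO$ with $\re\sigma>\xi$,
\[
\frac{\mathbf e^\top\Phi[\sigma](w_n+N)^{-1}\mathbf e}{\Phi(\sigma,z_1)}
=\frac{\varpi(\sigma)}{w_n-az_1}+R_n(\sigma),
\]
where $R_n$ collects the terms $i=2,3$, and
\[
\varpi\coloneqq\mathbf e^\top\Pi_1\mathbf e=\frac{z_1(z_1+\sigma)}{(z_1-z_2)(z_1-z_3)}
\]
is positive on $[0,S(\beta_0)]$. The function $R_n$ is holomorphic. By \eqref{eq:order} and $H\ge r_{\beta_0}$, it is $O(e^{-\epsilon_0h})$ near that segment, uniformly in $n$; near a branch point use the maximum principle again.

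Integrate the second component of the sum in \eqref{eq:filtered} against $e_n$ and use \eqref{eq:sine}. With $Q_j\coloneqq Q(w_j^*/a)$ and $q_j\coloneqq\eta_j'\zeta_j(1)\varpi(\sigma_j)\Phi(Q_j)$, we obtain
\begin{equation}\label{eq:cauchy}
\Big|\sum_j\frac{q_j}{w_n-w_j^*}\Big|\le e^{o(h)}\big[(\eta^*W\eta)^{1/2}+e^{-\epsilon_0h}|q|\big],
\end{equation}
the sum running over the $j\le d$ that $n$ matches.

\emph{Recovering the coefficients.} Fix a parity class. Let $y_1<\dots<y_k$ be its values $w_j^*$, and $t_m\coloneqq w_{n_m}$, $m\le k$. For $f(w)\coloneqq\prod_m(w-t_m)/(w-y_m)$, interlacing gives
\[
f=1+\sum_j\frac{\rho_j}{w-y_j},\qquad\frac1f=1-\sum_m\frac{\rho_m'}{w-t_m},
\]
with positive $\rho_j,\rho_m'$ and $\sum\rho_j=\sum\rho_m'=\sum(y_m-t_m)\le y_k\preceq1$. Let $F(w)\coloneqq\sum_jq_j/(w-y_j)$. Expanding $F/f$ in partial fractions and evaluating at $y_j$ yields
\[
q_j=-\rho_j\sum_m\frac{\rho_m'F(t_m)}{y_j-t_m}.
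\]
By Proposition~\ref{prop:spec}(ii), $|q_j|\preceq\max_m|F(t_m)|$. The last term of \eqref{eq:cauchy} can therefore be absorbed, and $|q|\le e^{o(h)}(\eta^*W\eta)^{1/2}$.

Finally, $|\zeta_j(1)|\succeq1$ and $r_{\beta_0}(Q_j)=o(1)$, so $|\eta_j|\le|q_j|\exp(h\max\cG_{\xi,\beta_0}+o(h))$. Hence $\limsup h^{-1}\log J_\alpha\le\max\cG_{\xi,\beta_0}$. Let $\xi\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
\emph{A bounded family of homogeneous solutions.} The maximum $\Gamma$ is attained at a point $Q_*$ of the limiting arc. By Proposition~\ref{prop:spec}(i) there are two indices $j\ne k$ with $Q_j,Q_k\to Q_*$. Let a motion from the unit vector $\eta_jX_j+\eta_kX_k$ satisfy $\|X(t)\|\le M$, and assume $|\eta_j|\ge|\eta_k|$. The function
\[
Y\coloneqq\frac{(s-\lambda_j)(s-\lambda_k)}{\ell^cMs^c}\Big(\tilde Z(s)-\frac{\eta_jZ_j}{s-\lambda_j}-\frac{\eta_kZ_k}{s-\lambda_k}\Big)
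\]
is holomorphic for $\re s>0$, solves \eqref{eq:side}, and satisfies the conditions at $y=0$. Its remaining data there are
\[
A(\sigma)\coloneqq\big(Y_2'(0)/h,\ Y_2(0),\ Y_3'(0)/h\big).
\]
Parity and Proposition~\ref{prop:spec}(ii) give
\begin{equation}\label{eq:Alow}
|A(\sigma_j)|\succeq1/M .
\end{equation}

At $(\sigma,z)\in\cR$ the row $\mathbf l\coloneqq(-z-\sigma/\Pra,\,1,\,-1/(z+\sigma))$ satisfies $\mathbf lN=-az\,\mathbf l$ and $|\mathbf l|\le c(1+|\sigma|)^2$. With the principal root $\kappa\coloneqq\sqrt{\beta-z}$ we have $(\mathbf lY)''=h^2\kappa^2\,\mathbf lY$, and so
\begin{align*}
f&\coloneqq A_1+\kappa A_2-A_3/(z+\sigma)\\
&\phantom:=e^{-h\kappa}\,\mathbf l\big(Y'(1)/h+\kappa Y(1)\big).
\end{align*}
Put $\xi\coloneqq1/a$, and drop the indices $(\xi,\beta)$ from $\cG$, $H$ and $r$. The function $f$ is holomorphic on $\cR_\xi\setminus\Sigma$. By Lemma~\ref{lem:poly}(ii), if $c$ in the definition of $Y$ is large enough, then
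\begin{equation}\label{eq:fsmall}
|f|\le e^{-hr}\qquad\text{for }\re\sigma\ge\xi .
\end{equation}

\emph{The three values of $f$ determine $A$.} Let $f_i$ and $\kappa_i$ be the values over $\sigma$, and $\iota\coloneqq\beta+\sigma$. Then
\[
(\kappa^2-\iota)f=(A_1+\kappa A_2)(\kappa^2-\iota)+A_3 .
\]
If this polynomial in $\kappa$ vanishes at three distinct $\kappa_i$ and $A\ne0$, then $\kappa_1(\kappa_2+\kappa_3)+\kappa_2\kappa_3=-\iota$. For $\beta=\beta_0$ this is impossible on $[0,S(\beta_0)]$. There $\kappa_1$ is imaginary, $\kappa_2+\kappa_3$ is real, and $\kappa_2\kappa_3$ and $\iota$ are positive.

Take $\varrho$ so small that it stays impossible on $\overline\cO$, and such that no branch point lies on $\partial\cO$. Let $\cO_\xi\coloneqq\cO\cap\{\re\sigma>\xi\}$. By compactness there is $K_0\ge0$, independent of $\Ra$, with
\begin{equation}\label{eq:equiv}
\begin{gathered}
|f_1|\le e^{K_0}|A|\quad\text{on }\cO_\xi,\\
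|A|\le e^{K_0}\max_i|f_i|\quad\text{on }\partial\cO_\xi .
\end{gathered}
\end{equation}
On $\partial\cO\cap\{\re\sigma\ge0\}$ we also have $r(\sigma,z_1)\ge r_0>0$, with $r_0$ independent of $\Ra$.

\emph{Two maximum principles.} Fix $\epsilon\in(0,1)$. The functions
\begin{align*}
v_{\rm in}&\coloneqq\log|A|+(1-\epsilon)hH(\sigma,z_1)&&\text{on }\cO_\xi,\\
v_{\rm out}&\coloneqq\log|f|+(1-\epsilon)hH+\epsilon hr&&\text{on }\cR_\xi\setminus\Sigma
\end{align*}
are subharmonic, with finite suprema $m_{\rm in}$ and $m_{\rm out}$. By \eqref{eq:fsmall}, $v_{\rm out}\le h\cG$, which tends to zero at $\re\sigma=\xi$ and at infinity. On $\Sigma$ we have $r=0$. So \eqref{eq:equiv} gives
\[
m_{\rm out}\le\max(0,\ m_{\rm in}+K_0).
\]
On $\partial\cO_\xi$ we have $|f_i|e^{hH(\sigma,z_1)}\le1$ for $i=2,3$, by \eqref{eq:order} and \eqref{eq:fsmall}. The same holds for $i=1$ where $\re\sigma=\xi$, since $H=r$ there. On the rest of $\partial\cO_\xi$, $r(\sigma,z_1)\ge r_0$. Hence
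\[
m_{\rm in}\le K_0+\max(0,\ m_{\rm out}-\epsilon hr_0).
\]
Once $\epsilon hr_0>2K_0$, the two inequalities force $m_{\rm in}\le K_0$. With \eqref{eq:Alow}, this gives $\log M\ge(1-\epsilon)h\,\cG(Q_j)-O(\log\ell)$. Since $\cG(Q_j)\to\Gamma$ and $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\section{Overshoot in physical variables}\label{sec:phys}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:poly}(i) finitely many wavenumbers are actuated, and step~0 makes the inputs real. On the other wavenumbers the generator is self-adjoint and at most $-\omega-1$. Parseval's identity and Proposition~\ref{prop:loop}(i) give analyticity and \eqref{eq:decay}, with
\[
C\preceq1+\max_\alpha J_\alpha .
\]
Propositions~\ref{prop:crude} and~\ref{prop:loop}(ii) then give (i) and the second inequality of (ii). The first holds because $P_0$ maps $\cH$ onto $\cH_0$ and a closed-loop solution is a motion from $P_0X(0)$.

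(iv) The number $J_0$ does not depend on $\Ra$. Along any sequence $\Ra\to\infty$, take the $\alpha>0$ that maximizes $J_\alpha$. Since $aS(\beta)>\lambda_1>-\omega-1$, a subsequence has $\beta\to\beta_0\in[0,1]$. If $\beta_0=0$, then \eqref{eq:Jth}, \eqref{eq:scales} and Proposition~\ref{prop:pot}(ii) give $\log J_\alpha\le o(\Ra^{1/4})$. If $\beta_0>0$, Theorem~\ref{thm:one}(i) gives $\log J_\alpha\le(\gamma+o(1))\Ra^{1/4}$.

For the lower bound let $\beta_0$ be a maximizer in \eqref{eq:gamma}. Since $\alpha=\beta^{3/4}\Ra^{1/4}$, the lattice contains wavenumbers with $\beta\to\beta_0$. They are actuated by the comparison in the proof of Proposition~\ref{prop:spec}(i). Theorem~\ref{thm:one}(ii) gives $\log C_*(0)\ge(\gamma-o(1))\Ra^{1/4}$, and $C_*(0)\le C_*(\omega)\le C$.

(iii) By (iv) and $C_*\ge1$, we have $C_*(\omega)\ge c_Le^{\gamma\Ra^{1/4}/2}$. It remains to prove $C_*(\omega)\succeq e^{\sqrt\omega/10}$, since the geometric mean of these two bounds gives (iii). We may assume $\omega\ge22$.

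Take a motion from the mean temperature $\vartheta=\sqrt2\sin\pi y$ with $\|X(t)\|\le Me^{-\omega t}$. Then $Y\coloneqq(s+\pi^2)\tilde\vartheta-\sqrt2\sin\pi y$ solves $Y''=sY$, $Y(0)=0$. Thus $Y'(0)=e^{-\sqrt s}(Y'(1)+\sqrt s\,Y(1))$. By Lemma~\ref{lem:poly}(ii), the holomorphic function $F(s)\coloneqq Y'(0)(s+\omega)^{-c}$ satisfies
\[
|F(s)|\preceq Me^{-\re\sqrt s}\quad\text{for }\re s\ge1-\omega,
\]
while $|F(-\pi^2)|\succeq1$. The part $|\im s|\ge\omega$ of the boundary line has harmonic measure at least $1/4$ at $-\pi^2$, and $\re\sqrt s\ge\frac25\sqrt\omega$ on it. The two-constants theorem gives $M\succeq e^{\sqrt\omega/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thermal}]
The mean of $u$ decays unaided at the rate $\Pra\pi^2$. The proof of Proposition~\ref{prop:loop}(i) applies to $W^\tm$, so $C^\tm\preceq1+\max_\alpha J_\alpha^\tm$. By \eqref{eq:Jth} and Proposition~\ref{prop:pot}(ii), $\log C^\tm\le(\gamma_\tm+o(1))\Ra^{1/4}$.

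Conversely, choose $\alpha$ and $j$ so that $(\beta,\lambda_j/a)$ tends to a maximizer for $\gamma_\tm$. Take a motion from $X_j$ with a rigid upper plate and $\|X(t)\|\le M$. By Lemma~\ref{lem:poly}(ii), $F(s)\coloneqq\tilde\su_3(s)s^{-c}$ satisfies $|F|\preceq M$ on $\re s\ge1$. By \eqref{eq:inter p} it vanishes at every $\lambda_i>2$ with $i\ne j$, and $|F(\lambda_j)|\succeq1$. Divide $F$ by the Blaschke product of these zeros and apply the maximum principle. Proposition~\ref{prop:spec}(iii) with $s_0=1$ gives $\log M\ge(\gamma_\tm-o(1))\Ra^{1/4}$.
\end{proof}

\begin{corollary}[The lower bounds cover the Fredholm feedback and the nonlinear layer]\label{cor}
Fix $\Pra$ and $L$.
\begin{itemize}
\item[(i)] Let a linear feedback act wavenumber by wavenumber, as that of \cite{KL} does, and give $\|X(t)\|\le M\|X(0)\|$ on its own state space. Then $\log M\ge(\gamma-o(1))\Ra^{1/4}$ as $\Ra\to\infty$.
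\item[(ii)] Suppose that every small $X_0\in\cH_0$ has a weak solution of the nonlinear Boussinesq equations, tested as in Definition~\ref{def:motion}, with $\|X(t)\|\le Me^{-\omega t}\|X_0\|$. Then $M\ge C_*(\omega)$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The subspace of Theorem~\ref{thm:one}(ii) contains a unit vector to which the feedback assigns $V_c=0$. That vector belongs to the state space.

(ii) Start from $\epsilon X_0$, divide the solution by $\epsilon$, and take a weak-$*$ limit as $\epsilon\to0$. The quadratic terms are divergences of fields that are $O(\epsilon)$ in $L^\infty_tL^1$. The limit is therefore a motion from $X_0$ with the same bound.
\end{proof}

\section{Conclusions}

At a fixed Prandtl number and period, the decay rate of the linearized layer can be chosen freely and its overshoot cannot. The logarithm of the least overshoot is of order $\sqrt\omega+\Ra^{1/4}$. At a fixed rate the leading constant is a Green potential of the unstable spectrum. It is taken on the half-plane when the plate is only heated, and on the dispersion curve when the plate also slides and lets fluid through. The velocity inputs lower the constant and leave the order unchanged.

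Three things are not done here. The exact constant is not found when $\omega$ tends to infinity; there Theorem~\ref{thm:main} gives the order and the comparison (ii). For the nonlinear layer only the lower bounds are proved. And the feedback, having finite rank, does not produce the decoupled Stokes and heat target of \cite{KL}.

\appendix[Proofs of supporting results]

\subsection{Polynomial bounds}

For $\alpha>0$ the quadratic form of $\cA$ is
\[
-\Pra\|\Lap\phi\|^2-\|\vartheta'\|^2-\alpha^2\|\vartheta\|^2+2g\re\textstyle\int_0^1\phi\bar\vartheta
\]
on $H^2_0\times H^1_0$. Dropping $\phi'=0$ at the plates adds one dimension to each parity class. The relaxed form is block diagonal in the orthonormal pairs $(e_n/\sqrt{w_n},0)$, $(0,e_n)$, with the blocks
\begin{equation}\label{eq:block}
\begin{pmatrix}-\Pra\,w_n&g/\sqrt{w_n}\\ g/\sqrt{w_n}&-w_n\end{pmatrix}.
\end{equation}
The larger eigenvalue of \eqref{eq:block} is $aS(w_n/a)$. The smaller has the other sign in \eqref{eq:S}, and is at most $-\sqrt\Pra\,a$. The leading eigenvector has positive entries, so differentiating in $w_n$ gives
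\begin{equation}\label{eq:Sprime}
S'\le-\nu .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We treat $\alpha>0$; the same steps apply to the heat equations at $\alpha=0$.

(i) Both eigenvalues of \eqref{eq:block} are at most $\sqrt{\Pra\Ra}-\nu w_n$. The min-max principle gives the bounds on $\lambda_1$, $\alpha$ and $d$, and hence on $a$. For a smooth $Y=(\phi,\vartheta)$ that satisfies the conditions at $y=0$ and has the wall data $\su$, integration by parts gives
\begin{equation}\label{eq:green}
b_j\cdot\su=\ip{\mathcal LY}{X_j}-\lambda_j\ip Y{X_j},
\end{equation}
where $\mathcal LY\coloneqq(\Lap^{-1}(\Pra\Lap^2\phi-g\vartheta),\Lap\vartheta+g\phi)$, with the Dirichlet inverse. For $|\su|=1$ we can take $Y$ cubic in $y$ with $\|Y\|,\|\mathcal LY\|\preceq1$. Bessel's inequality bounds the sum.

(ii) In the sense of distributions,
\begin{align*}
s\Lap\tilde\phi-\Lap\phi_0&=\Pra\Lap^2\tilde\phi-g\tilde\vartheta,\\
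s\tilde\vartheta-\vartheta_0&=\Lap\tilde\vartheta+g\tilde\phi .
\end{align*}
These are ordinary differential equations with smooth data, so $\tilde X$ is smooth on $[0,1]$. Test fields with arbitrary slope at $y=0$ give $\tilde\phi'(0)=\tilde\vartheta(0)=0$. The quadratic form gives $\|\Lap\phi_0\|\preceq1$, and $\|\tilde X\|\le M/(\re s+\omega')$.

The equations and the inequality $\|f''\|\le\epsilon\|f''''\|+c\epsilon^{-1}\|f\|$, $0<\epsilon\le1$, then bound $\tilde X$ in $H^4\times H^2$ by $\ell^c(2+|s|)^c(1+\|\tilde X\|)$. This is the $C^1$ bound. Local boundedness upgrades holomorphy from $L^2$ to that space. Finally, \eqref{eq:green} gives $(s-\lambda_j)\ip{\tilde X}{X_j}=\ip{X_0}{X_j}+b_j\cdot\tilde\su$. Put $s=\lambda_j$.
\end{proof}

\subsection{Dispersion curve}

Let $p\le q$ denote the numbers $1$ and $1/\Pra$, so that $\cR$ is $z(z+p\sigma)(z+q\sigma)=1$.

\begin{proof}[Proof of Proposition~\ref{prop:pot}(i)]
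The cubic $t(t+p)(t+q)$ has two nondegenerate critical points, with the values $c_+\ge0$ and $-c_-<0$. The branch points are given by $c_+\sigma^3=1$ and $c_-\sigma^3=-1$. They are simple, none is imaginary, and at most three lie in the right half-plane.

On the ray $\sigma=\rho e^{i\pi/3}$ put $z=te^{i\pi/3}$, so that $t(t+p\rho)(t+q\rho)=-1$. The two nonreal roots $t$ start from $z=1$ and $z=e^{2\pi i/3}$, and they meet when $c_-\rho^3=1$. By conjugation the sheet of $z=1$ also meets that of $z=e^{-2\pi i/3}$. So for small $|\xi|$ the surface $\cR_\xi$ is connected. By the Riemann--Hurwitz formula its Euler characteristic is at least $3-3=0$, and it is a disc or an annulus.

For $\sigma\ge0$ there is exactly one root $z_1\ge0$, and $z_1+q\sigma\ge1$. Put $\delta\coloneqq z_1+p\sigma\ge p/q$. If $z_2,z_3$ are not real, the sum of the roots gives
\begin{equation}\label{eq:cplx}
-\re z_i=\tfrac12\big(z_1+(p+q)\sigma\big)\ge\max\big(\tfrac12,\ \delta-\tfrac12z_1\big).
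\end{equation}
If they are real, then $D\coloneqq-z_i$ lies in $(p\sigma,q\sigma)$, and $D(D-p\sigma)(q\sigma-D)=1=z_1\delta(z_1+q\sigma)$. Hence $D(D-p\sigma)>\delta(\delta-p\sigma)$, that is,
\begin{equation}\label{eq:real}
-z_i>\delta .
\end{equation}
Continuity covers $-\xi_0\le\sigma<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pot}(ii)]
We use the identity
\begin{equation}\label{eq:logint}
\re\sqrt w=\frac1\pi\int_0^\infty\log\Big|1+\frac w{\tau^2}\Big|\,\dd\tau,\qquad w\in\mathbb C .
\end{equation}
The smaller root $\sigma$ over a positive $z$ is at most $-\sqrt\Pra<\xi$. So on $\cR_\xi$ the function $z-\beta-\tau^2$ can vanish only at $Q(\beta+\tau^2)$, and the zero is simple. By \eqref{eq:logint} the Laplacians of $r_\beta$ and $\cG_{\xi,\beta}$ cancel.

The Green function of the half-plane, pulled back to $\cR_\xi$, is the sum of the functions $G_\xi$ with poles at the three preimages of its pole. Indeed, the difference is harmonic and vanishes at the boundary and at infinity. Each term is positive because $\cR_\xi$ is connected. This gives $0<\cG<\cG^\tm$.

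By \eqref{eq:Sprime}, for every $\sigma$ there is $\tau_0\ge0$ with $|\sigma-S_\tau|\ge\nu(\tau-\tau_0)^2$ for all $\tau\ge0$. The integrands of $\cG^\tm$ are therefore uniformly integrable. So $\cG^\tm$ is jointly continuous and vanishes at infinity, locally uniformly in $(\xi,\beta)$. Then $\cG=H-r$ is continuous and vanishes at infinity too.

For two values of $(\xi,\beta)$, apply the maximum principle to the difference of the two functions $H$ on the smaller domain. It is at most $|\beta-\beta'|^{1/2}+\sup|\cG^\tm_{\xi,\beta}-\cG^\tm_{\xi',\beta'}|$, and the same bound holds directly outside that domain. This gives continuity of $\cG$ in the parameters.

The maximum principle also locates the maxima on the spectrum. There the numerator in $\cG^\tm$ is at most $c\beta^{-1/2}$, which gives the logarithmic bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pot}(iii)]
Here $\beta\le z_1\le1$, so $H_{0,\beta}(\sigma,z_1)\le\cG^\tm_{0,\beta}(\sigma)$, which vanishes at $\sigma=0$. Let $\sigma>0$. We claim that
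\begin{equation}\label{eq:pointwise}
\frac{\sigma+S(z)}{|\sigma-S(z)|}\le\frac{z+\delta}{|z-z_1|},\qquad0<z<1,\ z\ne z_1 .
\end{equation}
Put $m\coloneqq p\sigma$, $\rho\coloneqq S(z)/\sigma$ and $\rho_0\coloneqq(2z_1+m)/(2z+m)$. The claim says that $\rho\le\rho_0$ for $z>z_1$ and $\rho\ge\rho_0$ for $z<z_1$.

The function $\Psi(t)\coloneqq zt(z+mt)-z_1(z_1+m)$ increases for $t>0$. For $z>z_1$ we have $\rho<1$, hence $z+q\sigma\rho\ge\rho(z_1+q\sigma)$. Comparing the equations of $\cR$ at $(\rho\sigma,z)$ and $(\sigma,z_1)$ then gives $\Psi(\rho)\le0$. For $z<z_1$ all these inequalities are reversed. On the other hand,
\[
\frac{\Psi(\rho_0)}{z-z_1}=\frac{4z^2z_1+2mz^2+m^2(z+z_1)+m^3}{(2z+m)^2}>0 .
\]
This proves \eqref{eq:pointwise}.

Put $z=\beta+\tau^2$. By \eqref{eq:logint}, the logarithm of the right side of \eqref{eq:pointwise} has the integral $\pi\sqrt{\beta+\delta}$ over $\tau>0$. For $z>1$ that logarithm is at least $2z_1/z$, and $\int_{z>1}\dd\tau/z\ge1$. Therefore
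\[
\cG^\tm_{0,\beta}(\sigma)\le\sqrt{\beta+\delta}-2z_1/\pi .
\]
Now $r_\beta(\sigma,z_i)\ge\sqrt{\beta-\re z_i}$. In the case \eqref{eq:real} this exceeds $\sqrt{\beta+\delta}$. In the case \eqref{eq:cplx} it is at least $\sqrt{\beta+\delta}-z_1/(2\sqrt2)$. Since $1/(2\sqrt2)<2/\pi$, the inequality follows.
\end{proof}

\subsection{Low spectrum}

\begin{proof}[Proof of Proposition~\ref{prop:spec}(i)]
Let
\[
\mathsf p_s(w)\coloneqq\det(w+N(s))=w(w+s)(w+s/\Pra)-a^3 .
\]
For $j\le d$, Proposition~\ref{prop:pot}(i) gives $\mathsf p_{\lambda_j}(w)=(w-w_j^*)\mathsf q(w)$, with $w^2\le\mathsf q(w)\preceq w^2$ for $w\ge1$.

Suppose $\zeta_j(1)=0$. By \eqref{eq:sine}, $Z_j$ is then a constant vector times one sine. The condition $\phi_j'(1)=0$ forces $\phi_j=0$, and \eqref{eq:plant} forces $\vartheta_j=0$. So $\zeta_j(1)\ne0$.

Multiplying \eqref{eq:sine} by the adjugate matrix shows that $\mathsf p_{\lambda_j}(w_n)\ne0$ for matching $n$, and that
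\begin{equation}\label{eq:coef}
\int_0^1(\phi_j,\vartheta_j)\,e_n\,\dd y=\frac{2e_n'(1)\zeta_j(1)}{\mathsf p_{\lambda_j}(w_n)}\,(\lambda_j+w_n,\ g).
\end{equation}
In each class, the eigenvalues of $\cA$ interlace with those of the relaxed form, by the min-max principle. Above $-\sqrt\Pra\,a$ the latter are the decreasing numbers $aS(w_{n_m}/a)$. This is (i), with strict inequalities because $\mathsf p_{\lambda_j}(w_n)\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spec}(ii)]
Let $F_j(s)\coloneqq\sum n^2(s+w_n)/\mathsf p_s(w_n)$; unless indicated, sums run over the $n$ matching $j$. The sine series of a function in $H^2\cap H^1_0$ can be differentiated at $y=1$. So \eqref{eq:coef} turns $\phi_j'(1)=0$ into $F_j(\lambda_j)=0$, that is,
\begin{equation}\label{eq:secular}
(\lambda_j+w_j^*)\sum\frac{n^2}{\mathsf p_{\lambda_j}(w_n)}=-\sum\frac{n^2}{\mathsf q(w_n)} .
\end{equation}
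The sum on the right is both $\succeq1$ and $\preceq1$. So is $|\lambda_j+w_j^*|$, because $\mathsf p_{\lambda_j}(w_j^*)=0$. Hence so is the modulus of the sum on the left.

All terms of that sum, except the one with $w_n$ nearest to $w_j^*$, have $|w_n-w_j^*|\ge1$ and a bounded total. The remaining term is therefore $\preceq1$, and $|w_n-w_j^*|\succeq1$. It follows that
\begin{equation}\label{eq:plow}
|\mathsf p_{\lambda_j}(w_n)|\succeq w_n^3 .
\end{equation}
Now \eqref{eq:coef} gives $1=\|X_j\|\preceq|\zeta_j(1)|$. It also gives $\vartheta_j'(1)=4\pi^2g\,\zeta_j(1)\sum n^2/\mathsf p_{\lambda_j}(w_n)$, so $|\vartheta_j'(1)|\succeq1$.

For $i,j$ of the same parity, a matching $w_n$ lies between $w_i^*$ and $w_j^*$, and \eqref{eq:Sprime} gives $|\lambda_i-\lambda_j|\succeq1$.

Let the parities differ. By \eqref{eq:plow}, $F_j$ is regular and $|F_j'|\preceq1$ on an interval of radius $\ell^{-c}$ about $\lambda_j$. We may assume that $\lambda_i$ lies in it, so that $|F_j(\lambda_i)|\preceq|\lambda_i-\lambda_j|$. Put $R(w)\coloneqq(\lambda_i+w)/\mathsf p_{\lambda_i}(w)$ and $k^2\coloneqq w-\alpha^2$. The residue theorem on the circles $|k|=(n+\frac12)\pi$ gives
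\[
2\pi^2\sum_{\text{all }n\ge1}(-1)^nn^2R(w_n)=-\sum_{\mathsf p_{\lambda_i}(w)=0}\operatorname{Res}_w\frac{kR(w)}{\sin k}.
\]
The left side is $\pm2\pi^2F_j(\lambda_i)$, since $F_i(\lambda_i)=0$. The residue at $w_i^*$ has modulus $\succeq1$, because $k$ is real there and $|k/\sin k|\ge1$.

The other two roots have real parts at most $-a/c$. Enclose them by a contour in $\re w\le-a/(2c)$, of length $\preceq1$ and at distance at least $1$ from all the roots. Their joint contribution is $\preceq e^{-\sqrt{a/(2c)}}$, which is smaller than any power of $1/\ell$. Thus $|F_j(\lambda_i)|\succeq1$ and $|\lambda_i-\lambda_j|\succeq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spec}(iii)]
Let $\Lambda(k)\coloneqq aS((\alpha^2+k^2)/a)$ and $k_i\coloneqq(w_i^*-\alpha^2)^{1/2}$. On $\{k\ge0:\Lambda(k)>s_0\}$ put
\[
f(k)\coloneqq\log\frac{\Lambda(k)+\lambda_j-2s_0}{|\Lambda(k)-\lambda_j|}.
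\]
The sum in (iii) is $\sum_{i\ne j}f(k_i)$, and the substitution $k=h\tau$ shows that the main term is $\frac1\pi\int f\,\dd k$.

The function $f$ is positive, increases up to $k_j$ and decreases after it. By \eqref{eq:Sprime}, $f\le c\log\ell+2\log^+(1/|k-k_j|)$, and by (ii), $f(k_i)\le c\log\ell$ for $i\ne j$. Truncating $f$ at a large multiple of $\log\ell$ leaves the sum unchanged and changes the integral by $O(1)$. The truncated function has supremum and total variation $O(\log\ell)$.

By (i), the number of $k_i\le k$ in the sum is $k/\pi+O(1)$. This remains true where $s_0<\Lambda\le s_0+1$, an interval of length $O(1)$ by \eqref{eq:Sprime}. Summation by parts completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KL} M. Krstic and E. Lavretsky, ``Rayleigh--B\'enard stabilization by Fredholm backstepping,'' arXiv:2610.15943, 2026.
\bibitem{Chandra} S. Chandrasekhar, \emph{Hydrodynamic and Hydromagnetic Stability}. Oxford Univ. Press, 1961.
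\bibitem{TB} J. Tang and H. H. Bau, ``Stabilization of the no-motion state in Rayleigh--B\'enard convection through the use of feedback control,'' \emph{Phys. Rev. Lett.}, vol. 70, 1993.
\bibitem{OCS} A. C. Or, L. Cortelezzi, and J. L. Speyer, ``Robust feedback control of Rayleigh--B\'enard convection,'' \emph{J. Fluid Mech.}, vol. 437, 2001.
\bibitem{RRR} M. Ramaswamy, J.-P. Raymond, and A. Roy, ``Boundary feedback stabilization of the Boussinesq system with mixed boundary conditions,'' \emph{J. Differential Equations}, vol. 266, 2019.
\bibitem{LB} K. Le Balc'h, ``Approximate controllability of the linearized Boussinesq system in a two dimensional channel,'' arXiv:1912.12245, 2019.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, 2017.
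\bibitem{Xiang} S. Xiang, ``Small-time local stabilization of the two dimensional incompressible Navier--Stokes equations,'' arXiv:2010.13696, 2020.
\bibitem{GHMXZ} L. Gagnon, A. Hayat, S. Marx, S. Xiang, and C. Zhang, ``Quantitative Fredholm backstepping and rapid stabilization,'' arXiv:2605.17941, 2026.
\bibitem{XXZ} S. Xiang, Y. Xiao, and C. Zhang, ``Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen--Cahn equation,'' arXiv:2607.03031, 2026.
\bibitem{HS} V. Hern\'andez-Santamar\'ia, ``A Lebeau--Robbiano approach to the controllability of the Boussinesq system with a reduced number of controls,'' arXiv:2608.12815, 2026.
\bibitem{LaB} E. Lauga and T. R. Bewley, ``The decay of stabilizability with Reynolds number in a linear model of spatially developing flows,'' \emph{Proc. R. Soc. Lond. A}, vol. 459, 2003.
\bibitem{Lukes} D. L. Lukes, ``Stabilizability and optimal control,'' \emph{Funkcial. Ekvac.}, vol. 11, 1968.
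\bibitem{Kom} V. Komornik, ``Rapid boundary stabilization of linear distributed systems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{Urq} J. M. Urquiza, ``Rapid exponential feedback stabilization with unbounded control operators,'' \emph{SIAM J. Control Optim.}, vol. 43, 2005.
\bibitem{Glover} K. Glover, ``Robust stabilization of linear multivariable systems: relations to approximation,'' \emph{Int. J. Control}, vol. 43, 1986.
\bibitem{FR} H. O. Fattorini and D. L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' \emph{Arch. Ration. Mech. Anal.}, vol. 43, 1971.
\bibitem{MRR} P. Martin, L. Rosier, and P. Rouchon, ``Null controllability of the heat equation using flatness,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{WS} A. Weinstein and W. Stenger, \emph{Methods of Intermediate Problems for Eigenvalues}. Academic Press, 1972.
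\bibitem{Nuttall} J. Nuttall, ``Asymptotics of diagonal Hermite--Pad\'e polynomials,'' \emph{J. Approx. Theory}, vol. 42, 1984.
\end{thebibliography}

\end{document}
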